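# The Split Rank of Extended Polymatroid Inequalities for Robust 0-1 Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joung and Park (2021) described the convex hull of a budgeted robust 0-1 knapsack constraint with an unrestricted slack by extended polymatroid inequalities. We ask how many rounds of split cuts are needed to obtain all these inequalities. Let the budget $\Gamma$ be a positive integer, and let $K\ge1$ be the number of distinct positive deviations left after the $\Gamma-1$ largest are removed. For the formulation with one constraint per scenario, we prove that $O(\Gamma+\log K)$ rounds suffice, whatever the size of the data. For the dual formulation of Bertsimas and Sim, the number of rounds lies between $\log_2K$ and $O(\log(K+1))$ on every instance. Both upper bounds have the best possible order. When the deviations are $1,\dots,n$ and $n\ge2\Gamma$, the two formulations need $\Theta(\Gamma+\log n)$ and $\Theta(\log n)$ rounds, although their linear relaxations give the same bound.

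**Keywords:** robust optimization • split rank • polymatroid inequalities

## 1. Introduction

In the uncertainty model of Bertsimas and Sim (2004), at most $\Gamma$ coefficients of a constraint leave their nominal values. There are two standard linear formulations of such a constraint. The *scenario formulation* has one inequality for each choice of deviating coefficients. The *dual formulation* replaces these inequalities by a small system with additional continuous variables. The two have the same linear programming (LP) bound, and Fischetti and Monaci (2012) compared them computationally.

For binary variables this bound can be weak. Atamtürk (2006) strengthened the dual formulation. Joung and Park (2021) worked in the original space and showed that extended polymatroid inequalities, together with the variable bounds, give the convex hull of one constraint with an unrestricted slack. Joung et al. (2023) proved that the two approaches yield equal bounds for the robust knapsack problem. On many instances tested by Joung and Park (2021), polymatroid cuts closed far more of the integrality gap than the solver's general-purpose cuts. This suggests a question: how many rounds of general-purpose cuts does the polymatroid family replace, and does the answer depend on the formulation?

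We count rounds of split cuts (Cook et al. 1990), which include Gomory mixed-integer and mixed-integer rounding cuts. With $n$ binary variables, $n$ rounds always suffice (Balas 1979). This is tight in general (Cornuéjols and Li 2002), and $\Omega(n)$ rounds can be necessary with only $O(n)$ constraints (Dash and Dubey 2021). Bodur et al. (2017) showed that additional variables can make split cuts stronger.

For $\Gamma=1$, the polymatroid inequalities are the star inequalities of Atamtürk et al. (2000), a binary form of the mixing inequalities of Günlük and Pochet (2001); see Kılınç-Karzan et al. (2022). The results closest to ours concern general-integer mixing sets. There, a $k$-term inequality has rank at most $k$ (Dash and Günlük 2009), and Dey (2011) gave the lower bound $\lceil\log_2(k+1)\rceil$. We know of no published rank estimate specific to budgeted constraints.

We determine the worst-case rank of both formulations up to constant factors. Apart from its nominal term, a polymatroid inequality is a sum of $\Gamma$ star inequalities with at most $K+1$ terms each. The linear bound for mixing inequalities therefore gives $O(K)$ rounds for the dual formulation and $O(\Gamma K)$ for the scenario formulation. We reduce these to $O(\log(K+1))$ and $O(\Gamma+\log K)$. The second bound is the main result. Deriving the stars one after another would give only $O(\Gamma\log(K+1))$, even with an optimal bound for each star. We show that the costs of the budget and of the distinct deviations add instead.

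Section 2 gives the definitions and states the theorem. Section 3 proves the upper bounds, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Two Formulations

Let $N=\{1,\dots,n\}$, let $d\in\mathbb R^n_+$, and let $1\le\Gamma\le n$ be an integer. Write $x(A)=\sum_{i\in A}x_i$ and $t^+=\max\{t,0\}$. The robust continuous 0-1 knapsack set is
$$Q=\{(x,y)\in\{0,1\}^n\times\mathbb R\mid a^Tx+f_d(x)\le b+y\},\qquad f_d(x)=\max_{S\subseteq N,\,|S|\le\Gamma}\sum_{i\in S}d_ix_i.$$
Using $b+y-a^Tx$ as the continuous variable does not affect split cuts, so we assume $a=0$ and $b=0$. The LP relaxations of the scenario and dual formulations are
$$P(d)=\Big\{(x,y)\in[0,1]^n\times\mathbb R\ \Big|\ \sum_{i\in S}d_ix_i\le y\ \text{ for all }|S|\le\Gamma\Big\},$$
$$W(d)=\{(x,y,u,v)\mid x\in[0,1]^n,\ u\ge0,\ v\ge0,\ \Gamma v+u(N)\le y,\ d_ix_i\le u_i+v\ \text{ for all } i\}.$$

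The function $f_d$ is submodular on binary points. Each order of $N$ defines a *greedy vector* $\pi$ of successive marginal values, and $y\ge\pi^Tx$ is the associated extended polymatroid inequality. The Lovász extension
$$\hat f_d(x)=\int_0^1f_d(\mathbf 1_{\{i\,:\,x_i>t\}})\,dt$$
is the maximum of $\pi^Tx$ over greedy vectors. Any order in which $x$ is nonincreasing attains the maximum (Edmonds 1970, Lovász 1983). Moreover, $\operatorname{conv}(Q)=\{(x,y)\mid x\in[0,1]^n,\ y\ge\hat f_d(x)\}$ (Joung and Park 2021, Proposition 6).

The binary points in the integral average to $x$ and lie in every face of the cube that contains $x$. Hence, for an affine function $\ell$, a face $F$, and $\kappa\ge0$,
$$\ell\le\kappa f_d-s\text{ on the binary points of }F\quad\Longrightarrow\quad\ell\le\kappa\hat f_d-s\text{ on }F.\tag{1}$$

**Definition 1.** The *levels* of $d$ are the distinct positive values $e_1<\dots<e_K$ among its $n-\Gamma+1$ smallest entries. Put $e_0=0$. *Gap* $l$ is the interval $[e_{l-1},e_l)$, and $g_l$ is its length. To *delete* item $i$ is to set $d_i=0$.

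Deleting items creates no new level. If $K=0$, then $f_d$ is linear and $P(d)=\operatorname{conv}(Q)$.

### 2.2. Split Rank

**Definition 2.** Let $C$ be a convex set whose integer-restricted coordinates are $x$. Its *split closure* is
$$C^1=\bigcap_\varphi\operatorname{conv}\big(C\cap\{\varphi(x)\le0\text{ or }\varphi(x)\ge1\}\big),$$
where $\varphi$ ranges over affine functions with integer coefficients. Put $C^0=C$ and $C^{r+1}=(C^r)^1$. Let $r_S$ be the least $r$ with $P(d)^r=\operatorname{conv}(Q)$. Let $r_D$ be the least $r$ for which $W(d)^r$ projects onto $\operatorname{conv}(Q)$.

**Theorem 1.** *There is an absolute constant $c_0$ such that the following hold for every integer $1\le\Gamma\le n$ and every $d\in\mathbb R^n_+$ with $K\ge1$ levels.*

a. $\log_2K\le r_D\le c_0\log_2(K+1)$.

b. $r_D\le r_S\le c_0(\Gamma+\log_2K)$.

c. *If $d_i=i$ for all $i$ and $n\ge2\Gamma$, then $r_S\ge\Gamma/3$. For these instances, $r_S=\Theta(\Gamma+\log n)$ and $r_D=\Theta(\log n)$.*

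We use two standard properties of the closure. A *face* always means a face of $[0,1]^n$, and $C\cap F$ restricts only $x$.

**Proposition 1.** *(a) Let $T$ be an affine map whose integer-restricted coordinates are affine functions of $x$ with integer coefficients. If $T(C)\subseteq\tilde C$, then $T(C^r)\subseteq\tilde C^r$. (b) If $x\in[0,1]^n$ throughout $C$, then $C^r\cap F\subseteq(C\cap F)^r$ for every face $F$.*

**Proof.** A split disjunction for $\tilde C$ pulls back to one for $C$. A convex combination of points of the cube that lies in $F$ uses only points of $F$. Both claims follow by induction on $r$. □

Applying (a) to the projection of $W(d)$ into $P(d)$ gives $r_D\le r_S$.

For an affine function $\ell$ and a face $F$, let $\operatorname{rk}(\ell,F)$ be the least $r$ such that $y\ge\ell(x)$ on $P(d)^r\cap F$. The rank of a convex combination of functions is at most the largest of their ranks. *Branching* on $x_h$ gives
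$$\operatorname{rk}(\ell,F)\le1+\max_{t\in\{0,1\}}\operatorname{rk}(\ell,F\cap\{x_h=t\}).$$
If $\varphi=x(A)$ or $\varphi=|A|-x(A)$, and $\mu\ge0$, then the split on $\varphi$ gives
$$\operatorname{rk}(\ell,F)\le1+\max\big\{\operatorname{rk}(\ell,F\cap\{\varphi=0\}),\ \operatorname{rk}(\ell+\mu(\varphi-1),F)\big\},\tag{2}$$
because $\ell\le\ell+\mu(\varphi-1)$ wherever $\varphi\ge1$.

For $Z\subseteq N$, let $F_Z$ be the face on which $x_i=1$ for all $i\in Z$. For a *margin* $s\ge0$, let $R(d,s,Z)$ be the least $r$ such that $y\ge\hat f_d(x)-s$ on $P(d)^r\cap F_Z$. We omit $Z$ when it is empty. Thus $R(d,s,Z)$ is the largest value of $\operatorname{rk}(\pi^Tx-s,F_Z)$ over orders that begin with $Z$.

If $0\le d'\le d$, then $P(d)\subseteq P(d')$. By (1), for every face $F\subseteq F_Z$,
$$\ell\le f_{d'}-s\text{ on the binary points of }F\quad\Longrightarrow\quad\operatorname{rk}(\ell,F)\le R(d',s,Z).\tag{3}$$
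Finally, let $R_\Gamma(K)$ be the supremum of $r_S=R(d,0)$ over all $n$ and all $d$ with at most $K$ levels.

### 2.3. The Structure of a Greedy Vector

Fix an order of $N$. For $\theta\ge0$, let $B(\theta)$ consist of the first $\Gamma$ items with $d_i>\theta$, or all of them if there are fewer. For binary $z$,
$$f_d(z)=\int_0^\infty\min\{\Gamma,\ z(\{i\mid d_i>\theta\})\}\,d\theta.\tag{4}$$
It follows that $\{\theta\mid i\in B(\theta)\}$ is the interval $I_i=[d_i-\pi_i,d_i)$.

Deleting the items with $\pi_i=0$ preserves $\pi$ and can only enlarge $P(d)$. When bounding the rank of $\pi^Tx-s$, we may therefore delete them first. We call the resulting instance *reduced* and ignore its deleted items.

Suppose that the reduced instance has $K\ge1$ levels. On gap $l$, the set $B(\theta)$ is a fixed set $B_l$ of size $\Gamma$. Let $h_l$ be its last item in the order, and put $A_l=\{i\mid d_i\ge e_l\}\setminus B_l$.

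**Proposition 2.** *A reduced instance with $K\ge1$ levels has the following properties.*

a. *There are fewer than $\Gamma(K+1)$ items, and $h_l\in A_k$ whenever $k<l$.*

b. *The items can be partitioned into $\Gamma$* chains *of at most $K+1$ items each. The intervals of a chain partition an initial segment of $[0,\infty)$ that contains $[0,e_K)$.*

c. *For binary $z$,*
$$f_d(z)-\pi^Tz=\sum_{l=1}^Kg_l\min\{\Gamma-z(B_l),\,z(A_l)\}.\tag{5}$$

**Proof.** An item with $d_i=e_k$ belongs to $B_k$, and fewer than $\Gamma$ items have $d_i>e_K$. This gives the count. It also shows that $B_k\ne B_l$ for $k<l$. If $h_l$ were in $B_k$, all earlier items of $B_l$ would be there too, and the sets would be equal. This proves (a).

The number of intervals containing $\theta$ is nonincreasing in $\theta$ and equals $\Gamma$ on $[0,e_K)$. Hence the intervals that start at a positive point can be attached to distinct intervals that end there. No interval starts after $e_K$, so all but the last interval of a chain end at levels. This proves (b).

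For (c), subtract $\pi^Tz=\int_0^\infty z(B(\theta))\,d\theta$ from (4). □

Now branch on all items that are not first in their chains. On each resulting face, a chain contributes at most $d_ix_i$ to $\pi^Tx$, where $i$ is its last item fixed at one, or its first item if there is none. One scenario inequality then implies $y\ge\pi^Tx$. Therefore
$$r_S\le n-\Gamma,\qquad R_\Gamma(K)\le\Gamma K-1\quad(K\ge1).\tag{6}$$

**Example 1.** Take $\Gamma=2$, $d=(3,1,4,2)$, and the natural order, as in Example 1 of Joung and Park (2021). Then $I_1=[0,3)$, $I_2=[0,1)$, and $I_3=[1,4)$, and item 4 is deleted. The reduced instance has levels 1 and 3 and chains $\{1\}$ and $\{2,3\}$.

## 3. Upper Bounds

The proofs work backward from the desired inequality. In a typical use of (2), one outcome fixes variables and the other increases the margin. A sufficiently large margin allows us to round deviations and remove levels. All constants in $O(\cdot)$ are absolute.

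### 3.1. Reduction to a Few Clusters

We first remove the dependence on the size of the data.

**Proposition 3.** *Let $K\ge2$ and $\Lambda=2\Gamma K^2$. Let $M$ be the largest value of $R(d,s)$ over pairs $(d,s)$ such that $d$ has at most $K$ levels and these can be covered by seven closed intervals of length $\Lambda s$. Then $R_\Gamma(K)\le M+15\log_2K$.*

**Proof.** Suppose that $d$ has at most $K$ levels and that $c\ge1$ intervals of length $\Lambda s$ cover them. We prove $R(d,s)\le M+15\log_2c$ by induction on $c$. The proposition is the case $s=0$.

Fix $\ell=\pi^Tx-s$ and reduce the instance. Cover its levels greedily from left to right, using intervals that start at levels $p_1<\dots<p_c$. This can only decrease $c$, and we may assume $c\ge8$. Put $k=\lfloor c/4\rfloor$. Let $l$ be a longest gap in $[p_{k+1},p_{2k+1}]$, and let $l'$ be a longest gap in $[p_{2k+1},p_{3k+1}]$. Branch on $x_h$, where $h=h_{l'}\in A_l\cap B_{l'}$.

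On $x_h=1$, apply (2) with $\varphi=\Gamma-x(B_l)$ and $\mu=g_l/(2\Gamma K)$.

- On $\varphi=0$, the items with $d_i<e_l$ do not affect $f_d$. Deleting them leaves levels covered by $c-k$ intervals.
- By (5), $f_d-\pi^Tx\ge g_l\min\{\varphi,1\}\ge\mu\varphi$ at binary points with $x_h=1$. Thus $\ell+\mu(\varphi-1)\le f_d-(s+\mu)$ there. Since $\Lambda\mu=Kg_l\ge p_{2k+1}-p_{k+1}$, the new margin permits a cover with $c-k+1$ intervals.

On $x_h=0$, apply (2) with $\varphi=x(A_{l'})\le2\Gamma K$ and $\mu=g_{l'}/(2\Gamma K)$.

- On $\varphi=0$, delete $h$ and $A_{l'}$. Only $\Gamma-1$ items with $d_i\ge e_{l'}$ remain, so the first $3k$ intervals cover all remaining levels.
- As before, (5) gives $\ell+\mu(\varphi-1)\le f_d-(s+\mu)$. One interval now covers $[p_{2k+1},p_{3k+1}]$.

By (3), two rounds have reduced the problem to pairs covered by at most $c-k+1\le10c/11$ intervals. Since $15\log_2(11/10)>2$, the induction is complete. □

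### 3.2. Budget One and the Dual Formulation

In Propositions 4 and 5, the budget is $\Gamma=1$. If an affine function $\lambda$ is at most $\theta$ on the cube, then branching on $x_i$ and using $y\ge d_ix_i$ gives
$$\operatorname{rk}\big(\lambda+(d_i-\theta)^+x_i,\,F\big)\le1+\operatorname{rk}(\lambda,F).\tag{7}$$
Once these inequalities hold, Proposition 1 lets us apply any rank bound for the deviations $(d_i-\theta)^+$ to the variables $(x,\,y-\lambda(x))$.

**Proposition 4.** *For $0<\varepsilon<1$ and $\beta>0$, let $G(\varepsilon,\beta)$ be the least $r$ such that $y\ge(1-\varepsilon)\hat f_d(x)-\beta$ holds on $P(d)^r$ for all $n$ and all $d\in[0,1]^n$. Then*
$$G(\varepsilon,\beta)\le30\Big(\log_2\frac1{\varepsilon\beta}\Big)^+.$$

**Proof.** If $\beta\ge1$, no cut is needed. Suppose that $\beta<1$ and $\varepsilon\ge1/2$. Round each $d_i$ down to $d_i'\in\{0,\beta,2\beta,4\beta,\dots\}$. Then $f_d\le2f_{d'}+\beta$, so it suffices to derive $y\ge\hat f_{d'}(x)$. By (6), this takes at most $\log_2(1/\beta)$ rounds.

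Now let $\beta<1$ and $\varepsilon<1/2$, and fix $\bar x\in[0,1]^n$. Let $h(\theta)$ be the first index that maximizes $\bar x_i$ subject to $d_i>\theta$. If there is none, read $x_{h(\theta)}$ as zero. Put $\theta_j=(2j+\frac12)\beta/\varepsilon$ for $j\ge0$, and define
$$\ell(x)=(1-\varepsilon)\int_0^\infty x_{h(\theta)}\,d\theta-\frac\varepsilon8\int_{\theta_0}^\infty x_{h(\theta)}\,d\theta+\frac\beta4\sum_{j\ge0}x_{h(\theta_j)}-\beta.$$
Because $\bar x_{h(\theta)}$ is nonincreasing in $\theta$, we have $\ell(\bar x)\ge(1-\varepsilon)\hat f_d(\bar x)-\beta$. It therefore suffices to bound the rank of $\ell$ independently of $\bar x$.

Let $z$ be binary and let $m=f_d(z)$. Then $z_{h(\theta)}=0$ for $\theta\ge m$. The two integral terms together are at most $(1-\varepsilon)m-\frac\varepsilon8(m-\theta_0)^+$. Also,
$$\sum_{j\ge1}z_{h(\theta_j)}\le\frac{\varepsilon}{2\beta}(m-\theta_0)^+,\qquad\text{so}\qquad\ell(z)\le(1-\varepsilon)m-\beta+\frac\beta4z_{h(\theta_0)}.$$

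Branch on $x_{h(\theta_0)}$. On the face where it equals one, $y\ge\theta_0$ and
$$\ell(z)\le\theta_0+(1-\varepsilon)(m-\theta_0)-\tfrac54\beta.$$
By (1) and (7) with $\lambda=\theta_0$, the rank on this face is at most $1+G(\varepsilon,5\beta/4)$.

On the other face, apply (2) with $\mu=\beta/2$ and $\varphi=x(A)$, where $A=\{h(\theta_j)\mid j\ge1\}$. At binary points of this face,
$$\ell(z)\le(1-\tfrac98\varepsilon)m-\tfrac{15}{16}\beta\quad\text{if }\varphi(z)=0,$$
$$\ell(z)+\mu(\varphi(z)-1)\le(1-\tfrac34\varepsilon)m-\tfrac32\beta.$$
Consequently,
$$G(\varepsilon,\beta)\le2+\max\big\{G(\varepsilon,\tfrac54\beta),\ G(\tfrac98\varepsilon,\tfrac{15}{16}\beta),\ G(\tfrac34\varepsilon,\tfrac32\beta)\big\}.$$
In each term, the product of the arguments is at least $\frac{135}{128}\varepsilon\beta$ and is less than one. The recursion therefore terminates, and $30\log_2(135/128)>2$ gives the bound. □

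**Proposition 5.** $R_1(K)=O(\log K)$ *for $K\ge2$.*

**Proof.** We bound $M$ in Proposition 3. If $s=0$, there are at most seven levels, and (6) applies. Otherwise, choose $0=\tau_0<\dots<\tau_p=\max_id_i$ with $p\le14$, so that each segment $[\tau_q,\tau_{q+1}]$ has length at most $\Lambda s$ or has no level in its interior. For a given order, put
$$\lambda_q(x)=\int_0^{\tau_q}x(B(\theta))\,d\theta-\frac{qs}{14}.$$
Initially $y\ge\lambda_0=0$. Suppose that $y\ge\lambda_q(x)$ has been derived. By (7), one more round gives $y-\lambda_q(x)\ge d_i'x_i$ for all $i$, where
$$d'_i=\min\{(d_i-\tau_q)^+,\ \tau_{q+1}-\tau_q\}.$$
At binary points, $\lambda_{q+1}-\lambda_q\le f_{d'}-s/14$.

If the segment has no interior level, then $d'$ has one level, and $y\ge\lambda_{q+1}(x)$ already follows from (6). Otherwise, scale by $\Lambda s$ and apply Proposition 4 with $\varepsilon=\beta=1/(28\Lambda)$. This gives $y\ge\lambda_{q+1}(x)$ within $60\log_2(28\Lambda)$ further rounds. Finally, $\lambda_p\ge\pi^Tx-s$ and $\Lambda=2K^2$. □

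**Proof of the upper bound in Theorem 1(a).** Let $\Gamma$ be arbitrary, and fix a greedy vector and its chains. For each chain $T$, the set $W(d)$ satisfies $v+u(T)\ge d_ix_i$ for all $i\in T$. By Proposition 1(a), after $R_1(K+1)$ rounds the inequalities
$$v+u(T)\ge\sum_{i\in T}\pi_ix_i$$
hold for all chains simultaneously. These are the inequalities of Atamtürk (2006). Their sum implies $y\ge\pi^Tx$, and Proposition 5 gives the bound. □

### 3.3. Schedules

The scenario formulation has no variables that separate the chains. We track their interaction by viewing each item as a preemptive job with deadline $d_i$, as in parallel-machine scheduling (Horn 1974).

**Definition 3.** A *schedule* consists of a number $\beta$ and step functions $\rho_i:\mathbb R\to[0,1]$ of bounded support, called *rates*, with $\rho_i=0$ on $[d_i,\infty)$. Integrals of rates are called *masses*. The *function* and the *profile* of the schedule are
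$$\ell(x)=\sum_ix_i\int_{\mathbb R}\rho_i-\beta,\qquad\sigma(v)=\beta+\Gamma v-\sum_i\int_{-\infty}^v\rho_i\quad(0\le v\le e_K).$$

For binary $z$, let $v\in[0,e_K]$ be the $\Gamma$th largest value of $d_iz_i$. Then $f_d(z)=\Gamma v+\sum_i(d_i-v)^+z_i$. Since $\int_v^\infty\rho_i\le(d_i-v)^+$, we obtain $\ell(z)\le f_d(z)-\sigma(v)$. Hence
$$\sigma\ge s\quad\Longrightarrow\quad\ell\le f_d-s\text{ at all binary points}.\tag{8}$$

The next proposition applies the result for budget one to half of a single star inequality. This creates extra margin everywhere outside one gap.

**Proposition 6.** *Consider a reduced instance with $K\ge1$ levels and a margin $s$. Put $J_0=\{0\}$ and $J_j=[e_{j-1},e_j]$ for $j\ge1$. There are schedules with functions $\ell_0,\dots,\ell_K$ and profiles*
$$\sigma_j(v)=s+\tfrac12\operatorname{dist}(v,J_j)$$
*such that, for every face $F$,*
$$\operatorname{rk}(\pi^Tx-s,F)\le R_1(K)+1+\max_j\operatorname{rk}(\ell_j,F).$$
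*In schedule $j$, each rate $\rho_i$ is at least $1/2$ on $I_i$, and it vanishes outside $I_i$ unless $j\ge1$ and $i=h_j$.*

**Proof.** Start from $\rho_i=\mathbf 1_{I_i}$ and $\beta=s$. For every $l\ne j$, halve the rate of $h_l$ on gap $l$. If $j\ge1$, also give $h_j$ rate one on $[0,e_{j-1})$ and increase $\beta$ by $e_{j-1}/2$. By Proposition 2(a), $I_{h_j}$ starts at $e_{j-1}$. The total rate is thus $\Gamma+\frac12$ before $J_j$, $\Gamma$ on $J_j$, and $\Gamma-\frac12$ from there to $e_K$. This gives the profile.

Put $\lambda(x)=\sum_lg_lx_{h_l}$. For $j\ge1$, the function
$$\pi^Tx-s-\tfrac12\lambda(x)+\tfrac12e_jx_{h_j}$$
equals $\ell_0$ on $x_{h_j}=0$ and equals $\ell_j$ on $x_{h_j}=1$. After $1+\max_j\operatorname{rk}(\ell_j,F)$ rounds, the quantity $y'=2(y+s-\pi^Tx)+\lambda(x)$ therefore satisfies $y'\ge e_jx_{h_j}$ on $F$ for all $j\ge1$. By Proposition 1, another $R_1(K)$ rounds give the star inequality $y'\ge\lambda(x)$. This is $y\ge\pi^Tx-s$. □

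We spend the extra margin on making the function sparse. Consider an interval $[t,t+w]$, called a *cell*, and some items of one chain whose intervals and rates are supported in the cell. Their total mass $m$ is at most $w$. To *merge* them, set their rates to zero and give one of them rate $m/w$ on $[t-w,t)$.

The original function is a convex combination of the possible results, with weights proportional to the original masses. It therefore suffices to bound the rank of each result. Merging lowers the profile by at most $w$, and only on $(t-w,t+w)$.

**Proposition 7.** *Let $\omega\ge0$ be 1-Lipschitz, and let $0<\delta\le1/4$. Take cells $[t,t+w]$ with disjoint interiors and $w\le\delta\omega(t)$. Merging items of one chain once in each cell lowers the profile at $v$ by at most $4\delta\omega(v)$.*

**Proof.** A cell that affects $v$ satisfies $w\le\delta(\omega(v)+w)$, so $w\le w^*=\frac43\delta\omega(v)$. All such cells lie in $[v-w^*,v+2w^*]$. Their total length is at most $3w^*$. □

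### 3.4. General Budgets

We first prove the additive bound with $\log^2K$ in place of $\log K$.

**Proposition 8.** $R_\Gamma(K)=O(\Gamma+\log^2K)$.

**Proof.** Let $K\ge8$, $k=\lfloor K/8\rfloor$, and $K'=K-\lceil k/2\rceil$. We show that
$$R_\Gamma(K)\le R_\Gamma(K')+O\big(\log K+\Gamma K^{-1/3}\log^2K\big).\tag{9}$$
Since $K'\le31K/32$, the terms $K^{-1/3}\log^2K$ have a bounded sum along this recursion, and the terms $\log K$ sum to $O(\log^2K)$. For $K\le7$, we use (6). Thus (9) proves the proposition.

Take an instance with exactly $K$ levels, and let $g$ be its $k$th smallest gap length. The following quantities remain fixed throughout the proof:
$$\theta_1=e_k,\qquad\theta_2=e_{3k},\qquad\theta_3=e_{4k},\qquad\theta_4=e_{6k},$$
$$H=kg,\qquad p=\lceil K^{1/3}\rceil,\qquad\mu=\frac{H}{256p^2}.$$
Fewer than $k$ gaps are shorter than $g$, so $\theta_2-\theta_1\ge H$ and $\theta_4-\theta_3\ge H$.

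A *state* is a triple $(d,s,Z)$ in which $d$ arises from the initial instance by deletions, $|Z|\le\Gamma$, and $d_i>\theta_1$ for all $i\in Z$. Initially $s=0$ and $Z=\emptyset$. We call a state *final* in each of the following cases, all of which give $R(d,s,Z)\le R_\Gamma(K')$.

- The instance has at most $K'$ levels.
- $|Z|=\Gamma$. On $F_Z$, deleting all items with $d_i\le\theta_1$ does not change $f_d$, and it leaves at most $K-k$ levels.
- $s\ge\Gamma g$. Among the $k$ shortest initial gaps, choose $\lceil k/2\rceil$ that are pairwise nonadjacent. For each chosen gap $l$, lower all deviations equal to $e_l$ to $e_{l-1}$. This leaves at most $K'$ levels and lowers $f_d$ by at most $\Gamma g$, so (3) applies.

Consider a state that is not final, and fix an order that begins with $Z$. Reduce the instance; we may assume that the state is still not final. Then some level remains in $[\theta_2,\theta_3]$, and at least two remain above $\theta_4$. The items of $Z$ have intervals starting at zero, so they lie in distinct chains.

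Call an item *late* if its interval starts after $\theta_4$. The number of late items is
$$X=|\{i\mid d_i>\theta_4\}|-\Gamma,\qquad 1\le X\le\Gamma K.$$
Apply Proposition 6 to the current instance on $F_Z$, and consider any one of its schedules. Because a level remains in $[\theta_2,\theta_3]$, the set $J_j$ lies in $[\theta_2,\infty)$ or in $[0,\theta_3]$.

*Case 1: $J_j\subseteq[\theta_2,\infty)$.* The profile is at least $s+\frac12(\theta_2-v)^+$. Select $\min\{p,\Gamma-|Z|\}$ chains that contain no item of $Z$. In each, merge the items whose intervals lie in the cell $[\theta_1,\theta_1+6\mu]$, and call the resulting function $\ell$. The interval of the exceptional item $h_j$ does not meet this cell.

Before merging, the items of a selected chain whose intervals meet the cell have mass at least $3\mu$ in it. Afterward, this mass belongs to at most three items: the merged item and two that cross the ends of the cell. Hence the chain has an item with $d_i>\theta_1$ and with mass at least $\mu$ before $\theta_1+6\mu$. Let $A$ contain one such item from each selected chain. Apply (2) with $\varphi=|A|-x(A)$.

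To obtain a schedule for $\ell+\mu(\varphi-1)$, remove mass $\mu$ before $\theta_1+6\mu$ from each item of $A$, and decrease $\beta$ by $\mu(|A|-1)$. For $v\ge\theta_1+6\mu$, the profile increases by $\mu$. For smaller $v$, it is at least
$$s+\tfrac12(H-6\mu)-6p\mu-(p-1)\mu\ge s+\mu.$$
The same estimate shows that the profile of $\ell$ itself is at least $s$. By (3) and (8), the two outcomes of (2) lead to the states $(d,s,Z\cup A)$ and $(d,s+\mu,Z)$.

*Case 2: $J_j\subseteq[0,\theta_3]$.* Put $\omega(v)=(v-\theta_3)^+$. The profile is at least $s+\omega/2$, and the exceptional item is not late. Let $\delta=1/(16p)$, and use the cells $[t_q,t_{q+1}]$, where
$$t_q=\theta_3+H(1+\delta)^q,\qquad w_q=t_{q+1}-t_q=\delta\omega(t_q),\qquad q\ge0.$$
They cover $[\theta_4,\infty)$. Select the $\min\{p,\Gamma\}$ chains with the most late items. In each selected chain and each cell, merge the late items whose intervals lie in that cell. By Proposition 7, the resulting function $\ell$ has profile at least $s+\omega/4$.

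Let $A$ be the set of late items of the selected chains that still have positive mass. Apply (2) with $\varphi=x(A)$. On $\varphi=0$, the function $\ell$ depends on no late item of the selected chains. By (3) and (8), this outcome leads to a state in which all those items are deleted and the margin is still $s$.

For the other outcome, assign a merged item to its cell, and assign every other item of $A$ to the cell for which its interval starts in $[t_q,t_{q+1})$. Each cell receives at most two items per chain. To obtain a schedule for $\ell+\mu(\varphi-1)$, increase $\beta$ by $\mu$ and give each item assigned to cell $q$ rate one on $[t_q-w_q-\mu,\,t_q-w_q)$. Its rate there was zero.

This added mass lies after $\theta_3+\omega(t_q)/2$. It affects the profile at $v$ only if $H(1+q\delta)\le\omega(t_q)<2\omega(v)$, which holds for at most $2\omega(v)/(\delta H)$ values of $q$. The loss is therefore at most
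$$2p\mu\cdot\frac{2\omega(v)}{\delta H}=\frac{\omega(v)}4.$$
The new profile is at least $s+\mu$, so this outcome leads to $(d,s+\mu,Z)$.

*Counting the transitions.* Each transition costs at most $R_1(K)+2=O(\log K)$ rounds. Along a sequence of transitions, $s$ and $Z$ never decrease, and $X$ never increases. Before a final state is reached, we have the following bounds.

- The margin increases at most $\lceil\Gamma g/\mu\rceil=\lceil256\Gamma p^2/k\rceil$ times.
- The set $Z$ grows at most $\lceil\Gamma/p\rceil$ times.
- The deletion outcome of Case 2 occurs at most $\lceil(\Gamma/p)\ln K\rceil+\lceil\Gamma/p\rceil$ times. If $p\ge\Gamma$, it deletes every late item. Otherwise, it deletes at least $pX/\Gamma$ late items, which brings $X$ down to $\Gamma$ within the first term. It also deletes at least $\min\{p,X\}$, which accounts for the second term.

There are thus $O(1+\Gamma K^{-1/3}\log K)$ transitions, and (9) follows. □

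**Proof of Theorem 1(b).** We have already shown $r_D\le r_S$. By (6), we may assume $K\ge2$, and it remains to bound $M$ in Proposition 3. If $s=0$, then (6) gives $R(d,s)<7\Gamma$.

Let $s>0$. Fix a greedy vector, reduce the instance, and apply Proposition 6 at a cost of $O(\log K)$ rounds. Schedule $j$ has profile $\omega/2$, where
$$\omega(v)=2s+\operatorname{dist}(v,J_j).$$
No level lies in the interior of $J_j$. The levels can therefore be covered by at most eight disjoint closed intervals, each of length at most $\Lambda s$ and each on one side of $J_j$. The integral of $1/\omega$ over such an interval is at most $\ln(1+\Lambda/2)$.

Put $\delta=1/(8\Gamma)$. Divide each interval from left to right into cells $[t,t+\delta\omega(t)]$, shortening the last one. Each full cell contributes at least $\delta/2$ to the integral, so there are $O(\Gamma\log\Lambda)$ cells. In every chain and every cell, merge the items whose intervals lie in the cell. The exceptional item is not merged, because its interval contains the interior of $J_j$. By Proposition 7, the profile remains nonnegative.

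For each chain and cell, at most two items of positive mass now have their deviation in that cell: the merged item and one that starts before the cell. Fewer than $\Gamma$ deviations exceed the highest level. The resulting function thus depends on $O(\Gamma^2\log\Lambda)$ items. Delete all the others. By (3), (8), and Proposition 8, its rank is
$$O\big(\Gamma+\log^2(\Gamma^2\log_2\Lambda)\big)=O(\Gamma+\log K),$$
because $\Lambda=2\Gamma K^2$. Proposition 3 completes the proof. □

By Proposition 1(a), both upper bounds remain valid when the constraint is part of a larger mixed-integer program. After the stated number of rounds, all polymatroid inequalities of that constraint are implied. This covers the robust knapsack problem, where $y=0$, and all rows of a multidimensional problem simultaneously. In those problems, the inequalities need not describe the integer hull.

## 4. Lower Bounds

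### 4.1. Dependence on the Number of Levels

We adapt the halving argument of Dey (2011).

**Proof of the lower bound in Theorem 1(a).** Assume $K\ge2$, and let
$$C=\{(\xi,v)\in[0,1]^K\times\mathbb R\mid e_k\xi_k\le v\le e_K\text{ for all }k\},$$
with $\xi$ integer-restricted. Let $\chi_k$ have ones in its first $k$ positions and zeros elsewhere. For nonempty $T\subseteq\{1,\dots,K\}$, let $(\xi_T,v_T)$ be the average of $(\chi_k,e_k)$ over $k\in T$. This point belongs to every $C^r$.

If $|T|\ge2$, then $e_j|\{k\in T\mid k\ge j\}|<\sum_{k\in T}e_k$ for every $j$. Hence some $\varepsilon>0$ satisfies $(\xi_T,v_T-\varepsilon)\in C$ for all such $T$. We claim that
$$(\xi_T,\ v_T-2^{-r}\varepsilon)\in C^r\qquad\text{whenever }|T|>2^r.$$
A split divides the points $\chi_k$, $k\in T$, between its two sides, and the average of each nonempty part stays on its side. The larger part has more than $2^{r-1}$ points and weight at least $1/2$. By induction, its average can be lowered by any amount up to $2^{-(r-1)}\varepsilon$ within $C^{r-1}$. Recombining the parts proves the claim.

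Let $S$ consist of $\Gamma-1$ items with the largest deviations. Choose further items $i_1,\dots,i_K$ with $d_{i_k}=e_k$. Map $C$ into $W(d)$ by setting
$$x_{i_k}=\xi_k,\qquad x_i=1\ \text{ and }\ u_i=d_i-v\quad(i\in S),\qquad y=d(S)+v,$$
with all other entries of $x$ and $u$ equal to zero. At the image of $\xi_T$, the function $\hat f_d$ equals $d(S)+v_T$. By Proposition 1(a), the projection of $W(d)^r$ therefore contains a point outside $\operatorname{conv}(Q)$ whenever $2^r<K$. □

### 4.2. Dependence on the Budget

The next proof uses the parity argument of Cornuéjols and Li (2002).

**Proposition 9.** *Let $x\in\{0,\frac12,1\}^n$ and $\bar d\ge0$, and suppose that $d_i\le\bar d$ whenever $x_i=\frac12$. Then $(x,\,f_d(x)+r\bar d/4)\in P(d)^r$ for all $r\ge0$.*

**Proof.** We use induction on $r$, noting that increasing $y$ preserves membership in $P(d)^r$. Consider a split $\varphi$. If $\varphi(x)$ is an integer, the point satisfies the disjunction. Otherwise, some coordinate with $x_i=\frac12$ has an odd coefficient in $\varphi$. Let $x^0$ and $x^1$ be obtained by changing this coordinate to zero and one. Both give integer values of $\varphi$, and
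$$\tfrac12\big(f_d(x^0)+f_d(x^1)\big)\le f_d(x)+\bar d/4.$$
Apply the induction hypothesis to both points and take the average. □

**Proof of Theorem 1(c).** Let $x_i=1$ for $i\le\Gamma$, $x_i=\frac12$ for $\Gamma<i\le2\Gamma$, and $x_i=0$ otherwise. Then $\hat f_d(x)=\Gamma^2+\Gamma/2$. In nonincreasing order, the values $d_ix_i$ are bounded termwise by
$$\Gamma,\ \Gamma,\ \Gamma-\tfrac12,\ \Gamma-1,\ \Gamma-1,\ \Gamma-\tfrac32,\ \dots$$
For $j\le\Gamma$, the $j$th value is at most $\Gamma-(j-2)/3$. Thus $f_d(x)\le5\Gamma^2/6+\Gamma/2$. Proposition 9 with $\bar d=2\Gamma$ gives $r_S\Gamma/2\ge\Gamma^2/6$. Since $K=n-\Gamma+1\ge n/2+1$, the remaining claims follow from (a) and (b). □

**Example 2.** Take $\Gamma$ items with deviation 1 and $\Gamma$ items with deviation 2. There are two levels, and each chain has at most two items, so $r_D=1$. Let $x$ be one on the first group and $\frac12$ on the second. Then $f_d(x)=\Gamma$ and $\hat f_d(x)=3\Gamma/2$. By Proposition 9, $r$ rounds on the scenario formulation close at most a fraction $r/\Gamma$ of this gap. Together with (6), this gives $r_S=\Gamma=n/2$.

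**Example 3.** The upper bounds fail if only splits on single variables are allowed. Let $\Gamma=1$, $n\ge2$, and $d_i=n^i$. Suppose that $t>0$, that $x_i\in\{0,t/d_i\}$ for all $i$, and that $x(N)<1$. Then $(x,(r+1)t)$ survives $r$ rounds of such splits. For the induction step on a variable with $x_i>0$, write the point as
$$x_i\,(\mathbf 1_{\{i\}},d_i)+(1-x_i)\,(x',rt'),\qquad x'=\frac{x-x_i\mathbf 1_{\{i\}}}{1-x_i},\qquad t'=\frac t{1-x_i}.$$
The pair $(x',t')$ satisfies the same conditions. For $x_i=1/d_i$, we have $\hat f_d(x)=n-1+1/n$, so at least $n-1$ rounds are necessary.

## 5. Conclusion

For an integer budget and $n\ge2\Gamma$, the polymatroid inequalities of a robust 0-1 constraint replace, in the worst case, $\Theta(\Gamma+\log n)$ rounds of split cuts on the scenario formulation and $\Theta(\log n)$ rounds on the dual formulation. The dual variables leave the LP bound unchanged, but they remove the term $\Gamma$ from the rank.

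The constants in the upper bounds are large, and each round includes all split cuts. The results therefore measure the strength of the cuts and do not predict the running time of a solver. Theorem 1(a) determines $r_D$ within a constant factor on every instance with at least two levels. For $r_S$, we have determined only the worst case, and an estimate that is tight for every deviation vector remains open.
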